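\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}
\newcommand{\PNPlog}{\mathrm{P}^{\mathrm{NP}[\log]}}

\begin{document}

\title{Maximum-Likelihood Network Reconstruction for Sampled-Time SIS Processes is $\PNP$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prasse and Van Mieghem showed, by a reduction from maximum cut, that it is NP-hard to find the network which maximises the likelihood of a sampled-time SIS epidemic. We determine how far this hardness extends: deciding whether a link belongs to a maximum-likelihood network is $\PNP$-complete. Hence, the problem cannot be translated back into one unweighted maximum cut instance in polynomial time, unless $\PNP=\PNPlog$. Even a network which no single link change improves cannot be found in polynomial time, unless all of PLS has polynomial-size circuits. Unconditionally, hill climbing on $N$ nodes can require $2^{\Omega(\sqrt N)}$ steps under every pivot rule. These are worst-case results over the viral state sequences which the true network can generate. They hold for any connected true network, provided that the infection probability per time step is at least inverse polynomial in $N$. The obstacle is that a viral state sequence specifies all weights in unary. We overcome it by showing that combinations of $\log 2,\dots,\log R$ with polynomially bounded integer coefficients approximate every number in $[-1,1]$ to within $2^{-\Omega(\sqrt R)}$.
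\end{abstract}

\section{Introduction}

We study the recovery of an undirected, unweighted network on $N$ nodes from a complete record of a susceptible-infected-susceptible (SIS) epidemic. The model is that of Prasse and Van Mieghem \cite{PVM}: time is sampled, the rates are known, and there are no self-infections. The record is a list of viral states $x[1],\dots,x[n]\in\{0,1\}^N$, where $x_i[k]=1$ means that node $i$ is infected at time $k$. We write $A$ for the adjacency matrix of the true network, which is connected, and $\hat A$ for a candidate, which is any symmetric zero-one matrix with zero diagonal. All logarithms are to base $2$.

\begin{definition}[Global and Local SIS Network Reconstruction]
The log-likelihood of a candidate $\hat A$ is
\[
f(\hat A)=\log \Pr\big[x[2],\dots,x[n]\ \big|\ x[1],\hat A\big].
\]
A \emph{maximum-likelihood (ML) estimate} is a candidate which maximises $f$. A \emph{flip} adds or deletes one link, and it is \emph{improving} if it strictly increases $f$. A \emph{local maximum} is a candidate of positive likelihood which has no improving flip.
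\end{definition}

Computing an ML estimate is NP-hard, by a reduction from the unweighted maximum cut problem \cite{PVM}. That problem is mild in two respects. Its optimal value is found with logarithmically many queries to an NP oracle, and hill climbing reaches a locally optimal cut in polynomially many steps. This leaves two questions.
\begin{enumerate}
\item \textit{What is the exact complexity of ML estimation? Is it harder than maximum cut?}
\item \textit{Does the hardness disappear if a local maximum is accepted in place of an ML estimate?}
\end{enumerate}
We answer both for the worst case, for any connected true network and any admissible sampling time at which the infection probability is at least inverse polynomial in $N$. Deciding whether a link occurs in an ML estimate is $\PNP$-complete (Theorem~\ref{thm:global}). Finding a local maximum is PLS-hard under reductions with polynomial advice (Theorem~\ref{thm:local}). From a suitable initial candidate, hill climbing needs $2^{\Omega(\sqrt N)}$ flips (Theorem~\ref{thm:ascent}).

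Such results are familiar for problems whose weights are written in binary \cite{Krentel,SY}. Here, the weight of a transition is the number of times that it is observed, so all weights are unary. Accordingly, the argument in \cite[Lemma 7]{PVM} spends on the order of $1/\varepsilon$ observations to set a coefficient of the log-likelihood to precision $\varepsilon$. We show that a number of observations polynomial in $\log(1/\varepsilon)$ is enough. An infection of a node with $s$ infected neighbours contributes $\log s$ to $f$, up to a constant, and these logarithms can be made to cancel to exponential precision. A second obstacle is that infections create only negative interactions between links, and no such interaction is exponentially weak. We therefore represent each binary variable by two links, such that the large parts of the interactions cancel.

To our knowledge, the NP-hardness in \cite{PVM} is the strongest previous result on the computational complexity of this problem. Related work bounds the amount of data needed to infer a network or its hubs \cite{Abrahao,SG}, or treats incomplete observations, for which even evaluating the likelihood is hard \cite{Qiu}. From \cite{PVM} we take the idea of placing all variables on the links of one node, the transitions which fix the other links, and the way of connecting transitions. Michel and Scott \cite{MS} used exponentially accurate signed sums of \emph{random} weights, obtained from \cite{Lueker}, in a lower bound for local search. Our weights are fixed logarithms, so we need smooth rational numbers in very short intervals. Smooth numbers play a related role in the hardness of lattice problems \cite{Micciancio}. For the very smooth numbers that occur here, the saddle-point method resolves intervals of relative length about $\exp(-(\log R)^{3/2})$, where $R$ bounds the prime factors \cite{HT,Younis}. This is too coarse, and we give a direct argument instead. It starts from solutions of the Prouhet--Tarry--Escott problem, which were used in a different hardness proof in \cite{GGG}.

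\section{Sampled-Time SIS Process}

We identify a viral state with its set $S$ of infected nodes. For the infection rate $\beta$, the curing rate $\delta$ and the sampling time $T$, put $\beta_T=\beta T$ and $\delta_T=\delta T$. Under a candidate $\hat A$, one of the following transitions occurs in each time step.
\begin{description}
\item[Curing] For each $i\in S$, the state becomes $S\setminus\{i\}$ with probability $\delta_T$.
\item[Infection] For each $i\notin S$, the state becomes $S\cup\{i\}$ with probability $\beta_T\sum_{j\in S}\hat a_{ij}$.
\item[Constant transition] The state remains $S$ with probability $1-\delta_T|S|-\beta_T\sum_{i\notin S}\sum_{j\in S}\hat a_{ij}$.
\end{description}
We call the rates \emph{admissible} if $\beta_T$ and $\delta_T$ are positive rational numbers and $s\delta_T+s(N-s)\beta_T<1$ for $s=1,\dots,N$. Then every constant transition has positive probability under every candidate. For $N\ge7$, the case $s=3$ gives $\beta_T<1/12$ and $\delta_T+(N-1)\beta_T<1/2$. The mean value theorem then yields
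\begin{equation}\label{eq:cost}
\beta_T\ \le\ \log\frac{1-\delta_T-\beta_T d}{1-\delta_T-\beta_T(d+1)}\ \le\ 3\beta_T\ <\ 1,\qquad d=0,\dots,N-2 .
\end{equation}
A viral state sequence is \emph{possible} under a matrix if that matrix has positive likelihood.

\begin{definition}[Setting]
A \emph{setting} assigns to each $N\ge7$ a connected true network on $N$ nodes and admissible rates, all computable in time polynomial in $N$, such that $1/\beta_T$ is bounded by a polynomial in $N$. A sequence is \emph{possible in the setting} if it is possible under the true network of its size, with the assigned rates.
\end{definition}

Examples are paths, stars or complete graphs with fixed rational $\beta,\delta$ and $T=1/((\beta+\delta)N^2)$. This sampling time has the largest admissible order.\footnote{Some lower bound on $\beta_T$ is needed for hardness. Suppose that all constant transitions have probability at least $1/2$ and that $n<1/(3N\beta_T)$. Adding a link then costs less than $1/N$ in log-likelihood, and it gains at least $1/N$ if the link could have carried an observed infection. So these links form an ML estimate.}

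\section{Lexicographic Satisfiability and Local Maximum Cut}
\label{sec:sources}

The class $\PNP$ consists of the decision problems which are solvable in polynomial time with an NP oracle. Its subclass $\PNPlog$ allows only logarithmically many queries, and the inclusion is believed to be strict. The class PLS \cite{JPY} consists of the local search problems in which an initial solution, the objective value of a solution, and a better neighbour (if there is one) are computable in polynomial time. The task is to find a solution without a better neighbour, by any method.

For a graph on $p$ nodes with integer link weights $w_{ij}$, written in binary, a cut is a vector $\sigma\in\{-1,1\}^p$ of \emph{spins}. Its value is
\[
\operatorname{cut}(\sigma)=\tfrac12\sum_{i<j}w_{ij}(1-\sigma_i\sigma_j).
\]
Let $\sigma^{(i)}$ denote $\sigma$ with spin $i$ reversed. The \emph{local maximum cut problem} asks for a $\sigma$ with $\operatorname{cut}(\sigma^{(i)})\le\operatorname{cut}(\sigma)$ for all $i$. We use three known results.
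\begin{description}
\item[(K)] It is $\PNP$-complete, under polynomial-time many-one reductions, to decide whether a Boolean formula is satisfiable and its lexicographically largest satisfying assignment ends in $1$ (Krentel \cite{Krentel}).
\item[(SY)] The local maximum cut problem is PLS-complete (Sch\"affer and Yannakakis \cite{SY}).
\item[(MS)] For every $m$, there is a graph with $8m+4$ nodes and integer weights of modulus at most $2\cdot8^{m+1}$, together with an initial cut, from which the sequence of improving spin reversals to a local optimum is unique and has length $\Omega(3^m)$ (Michel and Scott \cite[Section 2 and Theorem 2.1]{MS}).
\end{description}

\section{Reduction to SIS Network Reconstruction}

The reductions rest on three lemmas, which are proved in the Appendix. The first concerns the numbers that infections can contribute to the log-likelihood.

\begin{definition}[Logarithmic Form]
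A \emph{form} of order $R$ and height $H$ is a number $\sum_{s=2}^R m_s\log s$, given by integers $m_s$ with $\sum_s|m_s|\le H$.
\end{definition}

\begin{definition}[Prouhet Polynomial]
A \emph{Prouhet polynomial} of order $r$ is an integer polynomial $Q(z)=\sum_{j=0}^{r^2}q_jz^j$ with $q_0\neq0$ and $|q_j|\le r^2$, such that $\sum_jq_jP(j)=0$ for every polynomial $P$ of degree less than $r$.
\end{definition}

\begin{lemma}[Coefficients with Exponential Precision]\label{lem:forms}
Let $r\ge3$ and $\varepsilon_r=4r^62^{-r}$. A Prouhet polynomial of order $r$ exists. Every real $\theta\in[-1,1]$ is within $\varepsilon_r$ of a form of order $8r^2$ and height $4r^6$. If $\theta$ is rational and a Prouhet polynomial of order $r$ is given, then such a form is computable in polynomial time.
\end{lemma}
\begin{proof}
Appendix~\ref{app:forms}.
\end{proof}

Next, we make these logarithms available in the likelihood. Let $p\ge1$, $R\ge3$ and
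\begin{equation}\label{eq:size}
N\ge 8p+R+8 .
\end{equation}
Choose a spanning tree $\mathcal T$ of the true network, and label the nodes such that node $1$ is a leaf attached to node $2$. More than half of the nodes of a tree have degree at most two. By (\ref{eq:size}), there is thus a set $Y\subseteq\{3,\dots,N\}$ of $2p$ nodes which all have the same degree $d\in\{1,2\}$ in $\mathcal T$. The set $Z=\{2,\dots,N\}\setminus Y$ has at least $R$ nodes.

For $y\in\{0,1\}^Y$, let $\hat A(y)$ consist of the links of $\mathcal T$, all links from node $1$ to $Z$, and the links $\{1,l\}$ with $l\in Y$ and $y_l=1$. We call these candidates \emph{standard}. For $s\ge1$, put
\[
\lambda_s=\log\frac{s+1}{s},\qquad \gamma_s=\lambda_s-\lambda_{s+1}>0 .
\]

\begin{lemma}[From Viral State Sequences to Quadratic Functions]\label{lem:trace}
Let $A$ be connected, let the rates be admissible, and assume (\ref{eq:size}). Let $\kappa\ge N^4/\beta_T$ be an integer, and let $\mu_{ls}$ and $\nu_{ll's}$ be non-negative integers, where $l,l'\in Y$, $l<l'$ and $1\le s\le R$. In time polynomial in $N$ and in the values of these integers, one can construct a viral state sequence which is possible under $A$ and under all standard candidates, such that:
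\begin{enumerate}
\item Every local maximum is standard, and every flip from a standard to a non-standard candidate strictly decreases $f$.
\item With $\chi=\kappa\log\frac{1-\delta_T-\beta_Td}{1-\delta_T-\beta_T(d+1)}$, it holds that
\begin{equation}\label{eq:quadratic}
f(\hat A(y))=\mathrm{const}-\chi\sum_l y_l+\sum_{l,s}\mu_{ls}\lambda_sy_l
+\sum_{l<l'}\sum_s\nu_{ll's}\big(\lambda_s(y_l+y_{l'})-\gamma_sy_ly_{l'}\big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Appendix~\ref{app:trace}.
\end{proof}

Each quadratic coefficient in (\ref{eq:quadratic}) is either zero or at most $-\gamma_R$, whereas we need exponentially small coefficients of both signs. We therefore split $Y$ into $p$ pairs $\{i^+,i^-\}$. For $\sigma\in\{-1,1\}^p$, let $\hat A_\sigma$ be the standard candidate which links node $1$ to exactly one node of each pair: to $i^+$ if $\sigma_i=1$, and to $i^-$ otherwise. Let $\hat A_{\sigma,i}$ arise from $\hat A_\sigma$ by adding the other link of pair $i$. Reversing a spin then takes two flips, $\hat A_\sigma\to\hat A_{\sigma,i}\to\hat A_{\sigma^{(i)}}$.

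\begin{lemma}[Exact Simulation of Spin Functions]\label{lem:spin}
Let $A$ be connected, let the rates be admissible, and assume (\ref{eq:size}). Let
\[
g(\sigma)=\sum_{i=1}^pc_i\sigma_i+\sum_{i<j}c_{ij}\sigma_i\sigma_j ,
\]
where all coefficients are forms of order $R$ and height $H\ge1$. There are a number $\omega\in(0,1]$ and a viral state sequence, possible under $A$, such that:
\begin{enumerate}
\item $f(\hat A_\sigma)=\mathrm{const}+g(\sigma)$ for all $\sigma\in\{-1,1\}^p$, with a finite constant.
\item The local maxima are exactly those $\hat A_\sigma$ for which $g(\sigma^{(i)})-g(\sigma)\le2\omega$ for all $i$.
\item The improving flips of $\hat A_\sigma$ lead exactly to those $\hat A_{\sigma,i}$ for which $g(\sigma^{(i)})-g(\sigma)>2\omega$. Each such $\hat A_{\sigma,i}$ has exactly one improving flip, which leads to $\hat A_{\sigma^{(i)}}$.
\end{enumerate}
The length of the sequence is polynomial in $N$, $H$ and $1/\beta_T$. The sequence is computable in time polynomial in these quantities and the bit length of the rates.

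Suppose, in addition, that a Prouhet polynomial of order $r$ is given, where $8r^2\le R$ and $4r^6\le H$. Then, for any given rational $\omega^*$ with $2\varepsilon_r<\omega^*\le1/2$, one can achieve $|\omega-\omega^*|\le2\varepsilon_r$, again in polynomial time.
\end{lemma}
\begin{proof}
Appendix~\ref{app:spin}.
\end{proof}

Prouhet polynomials are obtained by the pigeonhole principle, and we know of no efficient way to construct them (see \cite{GGG}). The reduction for the global problem does not have to construct one. It leaves the integers $m_s$ of a form as unknowns, and the maximisation of the likelihood is forced to find suitable values.

\begin{theorem}[SIS Network Reconstruction is $\PNP$-Complete]\label{thm:global}
Given admissible rates, a viral state sequence and two nodes, it is $\PNP$-complete under polynomial-time many-one reductions to decide whether some ML estimate links the two nodes. For every setting, the hardness holds already for sequences which are possible in that setting and whose ML estimates all agree on the link in question.
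\end{theorem}
\begin{proof}
Appendix~\ref{app:global}.
\end{proof}

\begin{corollary}[No Reduction Back to Maximum Cut]\label{cor:reverse}
Fix a setting. Suppose that one polynomial-time algorithm maps each possible sequence to an unweighted graph, and that another computes an ML estimate from the sequence and any maximum cut of that graph. Then $\PNP=\PNPlog$. The same holds with zero-one linear or quadratic programmes in place of maximum cut, if their objective coefficients are polynomially bounded integers.
\end{corollary}
\begin{proof}
Appendix~\ref{app:global}.
\end{proof}

For the local problem, we supply the Prouhet polynomial as advice.

\begin{theorem}[Local Reconstruction is PLS-Hard with Advice]\label{thm:local}
For admissible rates and sequences which are possible under some candidate, finding a local maximum is in PLS. For every setting, the local maximum cut problem reduces in polynomial time to finding a local maximum for a sequence possible in that setting, provided that the reduction is given one Prouhet polynomial, whose order depends only on the input length. Hence, a polynomial-time algorithm for these sequences would give polynomial-size circuits for every problem in PLS.
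\end{theorem}
\begin{proof}
Appendix~\ref{app:local}.
\end{proof}

\begin{theorem}[Long Hill Climbing]\label{thm:ascent}
There are constants $c>0$ and $N_0$ with the following property. For every connected $A$ on $N\ge N_0$ nodes and all admissible rates, there are a viral state sequence, possible under $A$ and of length polynomial in $N$ and $1/\beta_T$, and a candidate $\hat A_0$ of positive likelihood, such that the sequence of improving flips from $\hat A_0$ to a local maximum is unique and has at least $2^{c\sqrt N}$ steps.
\end{theorem}
\begin{proof}
Appendix~\ref{app:local}.
\end{proof}

Theorem~\ref{thm:ascent} needs no complexity assumption. Since there is never a choice between improving flips, it applies to steepest ascent, to random ascent and to every other pivot rule.

\section{Conclusions}

The NP-hardness in \cite{PVM} can be raised to $\PNP$-hardness, and no further, since the problem lies in $\PNP$. With advice, hardness also extends to local maxima. The cause of both results is arithmetic: polynomially many observations suffice to program exponentially small differences between likelihoods.

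For the local results, such small differences are unavoidable. Since $f\le0$, a hill climber which accepts only gains of at least $\varepsilon$ stops within $|f(\hat A_0)|/\varepsilon$ steps. In the example of Theorem~\ref{thm:ascent}, every gain is at least some $\varepsilon=2^{-O(\sqrt N)}$, and the number of steps is at least a fixed power of $1/\varepsilon$. Thus, the polynomial dependence on $1/\varepsilon$ cannot be replaced by a polynomial dependence on $\log(1/\varepsilon)$.

As in \cite{PVM}, the constructed sequences are possible under the true network, and we do not claim that they are typical. Two questions remain open. The first is whether the advice in Theorem~\ref{thm:local} can be removed, for which a polynomial-time construction of Prouhet polynomials would suffice. The second is whether the exponent $\sqrt N$ in Theorem~\ref{thm:ascent} can be increased.

\appendix

\section{Proof of Lemma \ref{lem:forms}}
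\label{app:forms}

Put $h=r^2\ge9$. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. On polynomials without constant term, define the linear functional $\Lambda$ by $\Lambda(z^s)=\log s$. We seek an integer polynomial $M$ of small norm with $\Lambda(M)$ close to $\theta$. We first obtain many tiny forms, then write the number $1$ as a rational combination of them, and finally round.

\subsection{Tiny Forms}

The existence of $Q$ is the classical pigeonhole argument for the Prouhet--Tarry--Escott problem \cite{BI}. For $a\in\{0,\dots,h\}^{h+1}$ and $0\le i<r$, the moment $\sum_{j=0}^h a_jj^i$ takes at most $(h+1)^{i+2}$ values. The number of moment vectors is thus at most $(h+1)^{r(r+3)/2}<(h+1)^{h+1}$, and two different vectors $a$ have the same moments. Their difference annihilates all polynomials of degree less than $r$. This property survives a shift of the index, so we may assume $q_0\neq0$.

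Note that $Q(1)=0$ and $\|Q\|\le h(h+1)$. On $[0,1/2]$, the function $\log(1+x)$ differs from its Taylor polynomial of degree $r-1$ by at most $2^{-r}/(r\ln2)\le2^{-r}$. Therefore,
\begin{equation}\label{eq:tiny}
|\Lambda(z^sQ)|=\Big|\sum_jq_j\log(1+j/s)\Big|\le h(h+1)2^{-r}\qquad\text{for all }s\ge2h .
\end{equation}

\subsection{Representing the Number One}

Since $\log 2s-\log s=1$, every polynomial $P$ without constant term satisfies
\begin{equation}\label{eq:double}
\Lambda\big(P(z^2)-P(z)\big)=P(1).
\end{equation}
Define $\tilde Q$ by $\tilde Q(z^2)=Q(z)Q(-z)$. The product $Q\tilde Q$ has degree at most $2h$ and a non-zero constant term, so it is coprime to $z^{2h}$. Hence, there is a rational polynomial $V$ of degree less than $2h$ such that
\[
U(z)=z^{2h}V(z)\equiv1\pmod{Q(z)\tilde Q(z)} .
\]
In particular, $U(1)=1$. The polynomial $Q(z)$ divides $U(z)-1$. It also divides $\tilde Q(z^2)$, which divides $U(z^2)-1$. Consequently,
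\begin{equation}\label{eq:identity}
U(z^2)-U(z)=Q(z)C(z)
\end{equation}
for a rational polynomial $C$. The exponents of $U$ lie in $[2h,4h)$. Since $q_0\neq0$, the exponents of $C$ lie in $[2h,8h-\deg Q)$. By (\ref{eq:double}) and (\ref{eq:identity}), we have $\Lambda(QC)=1$.

\subsection{Rounding}

Round each coefficient of $\theta C$ and of $\theta U$ to a nearest integer, and call the results $\bar C$ and $\bar U$. The errors $E=\bar C-\theta C$ and $F=\bar U-\theta U$ satisfy $\|E\|\le3h$ and $\|F\|\le h$. Define the integer polynomial
\[
M(z)=Q(z)\bar C(z)-\bar U(z^2)+\bar U(z)+\bar U(1)z^2 ,
\]
whose exponents lie in $[2,8h)$. By (\ref{eq:double}), the last three terms together contribute zero to $\Lambda(M)$. Thus $\Lambda(M)=\Lambda(Q\bar C)=\theta+\Lambda(QE)$, and (\ref{eq:tiny}) gives
\[
|\Lambda(M)-\theta|\le3h^2(h+1)2^{-r}\le4h^32^{-r}=\varepsilon_r .
\]
The coefficients of $\bar C$ and $\bar U$ may be huge, but by (\ref{eq:identity}) only the rounding errors remain in $M$:
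\[
M(z)=Q(z)E(z)-F(z^2)+F(z)+\big(\theta+F(1)\big)z^2 .
\]
Hence $\|M\|\le3h^2(h+1)+3h+1\le4h^3$. So $\Lambda(M)$ is a form of order $8r^2$ and height $4r^6$. Given $Q$ and a rational $\theta$, the computation consists of solving a rational linear system of size $O(h)$ for $V$, polynomial arithmetic and rounding. It takes polynomial time. \qed

\section{Proof of Lemma \ref{lem:trace}}
\label{app:trace}

\subsection{Constructing the Viral State Sequence}

For a state $S$ with $2\in S$ and $1\notin S$, let $\mathfrak I(S)$ denote the two transitions $S\to S\cup\{1\}\to S$. Their probability is $\beta_T\delta_T\sum_{j\in S}\hat a_{1j}$. For $1\le s\le R$, fix a set $Z_s\subseteq Z$ of $s$ nodes which contains node $2$. The sequence is composed of the following blocks.
\begin{enumerate}
\item[(a)] For each link $\{i,j\}$ of $\mathcal T$, written such that $i\neq1$: the transitions $\{i\}\to\{i,j\}\to\{i\}$.
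\item[(b)] For each node $i\ne1$: $\kappa$ constant transitions in the state $\{i\}$.
\item[(c)] For each $j\in Z\setminus\{2\}$: $\kappa$ repetitions of $\mathfrak I(\{2,j\})$.
\item[(d)] For each $l\in Y$ and each $s$: $\mu_{ls}$ repetitions of $\mathfrak I(Z_s\cup\{l\})$.
\item[(e)] For each $l<l'$ in $Y$ and each $s$: $\nu_{ll's}$ repetitions of $\mathfrak I(Z_s\cup\{l,l'\})$.
\end{enumerate}
There are at most $3N+N^2+N^3/2\le N^3$ blocks. Each begins and ends in a non-empty subset of $\{2,\dots,N\}$. The tree $\mathcal T$ stays connected when node $1$ is removed. To pass from one block to the next, we thus infect the susceptible nodes among $2,\dots,N$ one by one along links of $\mathcal T$, and then cure the nodes outside the first state of the next block. These connections contain fewer than $N^4$ infections in total. They contain no constant transition, and node $1$ is susceptible throughout.

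At every infection in the sequence, a tree neighbour of the newly infected node is already infected. The sequence is therefore possible under every matrix which contains $\mathcal T$, including $A$ and all standard candidates. Conversely, by (a), every candidate of positive likelihood contains $\mathcal T$.

\subsection{Excluding Non-Standard Candidates}

Let $\hat A$ contain $\mathcal T$. If $\hat A$ is not standard, then at least one of two cases applies.

\emph{Case 1: $\hat A$ has a link $\{i,j\}\notin\mathcal T$ with $i,j\neq1$.} Delete this link. By (\ref{eq:cost}), the blocks (b) gain at least $2\kappa\beta_T\ge2N^4$. In each connecting infection, the number of infected neighbours drops by at most one and stays positive, so the loss is at most $\log2=1$. No other transition is affected. The flip is improving.

\emph{Case 2: $\hat A$ lacks a link $\{1,j\}$ with $j\in Z\setminus\{2\}$.} Add this link. The block (c) of node $j$ gains $\kappa\log2=\kappa$. By (\ref{eq:cost}), the block (b) of node $j$ loses less than $\kappa$. No other transition becomes less likely. The flip is improving.

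Thus, every local maximum is standard. A flip from a standard to a non-standard candidate either deletes a link of $\mathcal T$ or reverses one of the two flips above, and so it strictly decreases $f$. This proves the first statement.

\subsection{The Likelihood of Standard Candidates}

Under $\hat A(y)$, only the blocks (d), (e) and the blocks (b) of the nodes in $Y$ depend on $y$. A node $l\in Y$ has degree $d+y_l$, so its block (b) contributes $\mathrm{const}-\chi y_l$. Up to a constant, one repetition in (d) and in (e) contributes, respectively,
\[
\log(s+y_l)=\log s+\lambda_sy_l,\qquad
\log(s+y_l+y_{l'})=\log s+\lambda_s(y_l+y_{l'})-\gamma_sy_ly_{l'} .
\]
Summing these terms gives (\ref{eq:quadratic}). \qed

\section{Proof of Lemma \ref{lem:spin}}
\label{app:spin}

For $y\in\{0,1\}^Y$, put
\[
\sigma_i=y_{i^+}-y_{i^-},\qquad t_i=y_{i^+}+y_{i^-}-1 .
\]
We call pair $i$ \emph{empty}, \emph{single} or \emph{full} if $t_i=-1$, $0$ or $1$, respectively. We evaluate $g$ on $\{-1,0,1\}^p$ by its defining formula. The absolute values of its coefficients sum to at most $K=p^2HR$, so changing one $\sigma_i$ by one changes $g$ by at most $K$. Let
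\[
W=4K\sum_{s=1}^{R-1}\gamma_s=4K(\lambda_1-\lambda_R)\ge4K\log\tfrac32>2K
\]
and
\[
G(y)=g(\sigma)-W\sum_{i<j}t_it_j-2pW\sum_i(1-y_{i^+})(1-y_{i^-}).
\]
We choose the multiplicities in Lemma~\ref{lem:trace} such that
\begin{equation}\label{eq:target}
f(\hat A(y))=\mathrm{const}+G(y)-\omega\sum_it_i .
\end{equation}

\subsection{Setting the Quadratic Terms}

Since $(4/3)^2(9/8)=2$, we have $\lambda_1=2\gamma_1+\gamma_2$. Hence
\[
\log s=\lambda_1+\dots+\lambda_{s-1},\qquad
\lambda_s=2\gamma_1+\gamma_2-(\gamma_1+\dots+\gamma_{s-1}).
\]
A form of order $R$ and height $H$ is therefore an integer combination of $\lambda_1,\dots,\lambda_{R-1}$ with coefficients of modulus at most $H$. It is also an integer combination of $\gamma_1,\dots,\gamma_{R-1}$ with coefficients of modulus at most $2RH\le4K$. Write $c_{ij}=\sum_{s<R}e_{ijs}\gamma_s$ in this way.

For $i<j$ and signs $a,b$, the coefficient of $y_{i^a}y_{j^b}$ in $G$ is
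\[
ab\,c_{ij}-W=-\sum_{s<R}(4K-ab\,e_{ijs})\gamma_s .
\]
The coefficient of $y_{i^+}y_{i^-}$ is $-\sum_{s<R}8pK\gamma_s$. For $s<R$, we take the non-negative integers $4K-ab\,e_{ijs}$ and $8pK$ as the corresponding multiplicities $\nu_{ll's}$, and we put $\nu_{ll'R}=0$. Then (\ref{eq:quadratic}) and $G$ have the same quadratic terms.

\subsection{Setting the Linear Terms}

Subtract the last sum in (\ref{eq:quadratic}) from $G$. The result is affine in $y$, and the coefficient of $y_l$ equals $\sum_{s=1}^R\mu'_{ls}\lambda_s$ for explicit integers $\mu'_{ls}$, which are polynomially bounded in $p$, $R$ and $H$. Put
\[
D=H+\max_{l,s}|\mu'_{ls}|,\qquad \kappa=\big\lceil(N^4+DR)/\beta_T\big\rceil .
\]
By (\ref{eq:cost}), we have $\chi\ge\kappa\beta_T>DR\ge D\log(R+1)$. So we can write
\[
\chi-D\log(R+1)=J+\omega_0
\]
with an integer $0\le J\le\kappa$ and $\omega_0\in(0,1]$. The left-hand side is the logarithm of a rational number of polynomial bit length. Hence, $J$ and any polynomial number of digits of $\omega_0$ are computable in polynomial time.

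Let $c_0=\sum_{s=1}^Rb_s\lambda_s$, with integers $|b_s|\le H$, be a further form. Set
\[
\mu_{l1}=\mu'_{l1}+D+b_1+J,\qquad \mu_{ls}=\mu'_{ls}+D+b_s\quad(2\le s\le R).
\]
These integers are non-negative. Since $\lambda_1=1$, $\sum_{s=1}^R\lambda_s=\log(R+1)$ and $\sum_ly_l=p+\sum_it_i$, equation (\ref{eq:quadratic}) becomes (\ref{eq:target}) with $\omega=\omega_0-c_0$.

If no Prouhet polynomial is given, we take $c_0=0$. Otherwise, we apply Lemma~\ref{lem:forms} to a rational number in $[-1,1]$ within $\varepsilon_r$ of $\omega_0-\omega^*$, and take the resulting form as $c_0$. Then $|\omega-\omega^*|\le2\varepsilon_r$. In both cases $\omega\in(0,1]$, and all multiplicities are polynomially bounded in $N$, $H$ and $1/\beta_T$.

\subsection{The Improving Flips}

If all pairs are single, then (\ref{eq:target}) gives the first statement. By Lemma~\ref{lem:trace}, only flips between standard candidates matter for the other two. Equation (\ref{eq:target}) has three consequences.
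\begin{enumerate}
\item[(i)] Adding either link of an empty pair gains at least $2pW-(p-1)W-K-\omega>0$.
\item[(ii)] If no pair is empty and at least two pairs are full, then deleting either link of a full pair gains at least $W+\omega-K>0$.
\item[(iii)] If pair $i$ is full and all others are single, then the candidate equals $\hat A_{\sigma,i}$ for some $\sigma\in\{-1,1\}^p$. Since $g$ is affine in $\sigma_i$,
\[
f(\hat A_{\sigma,i})=\tfrac12\big(f(\hat A_\sigma)+f(\hat A_{\sigma^{(i)}})\big)-\omega .
\]
Hence, deleting one of the two links of pair $i$ is improving.
\end{enumerate}
By (i)--(iii), all pairs of a local maximum are single. From $\hat A_\sigma$, emptying a pair decreases $f$ by (i). By (iii), filling pair $i$ is improving exactly if $g(\sigma^{(i)})-g(\sigma)>2\omega$. This proves the second statement and the first half of the third.

Now consider $\hat A_{\sigma,i}$ after such an improving flip. Emptying or filling another pair decreases $f$, by (i) and (ii), and so does returning to $\hat A_\sigma$. The remaining flip leads to $\hat A_{\sigma^{(i)}}$ and gains $\frac12(g(\sigma^{(i)})-g(\sigma))+\omega>0$. \qed

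\section{Proofs of Theorem \ref{thm:global} and Corollary \ref{cor:reverse}}
\label{app:global}

\subsection{Membership}

Let $q$ be a common denominator of $\beta_T$ and $\delta_T$. The likelihood of a candidate, multiplied by $q^{n-1}$, is an integer in $[0,q^{n-1}]$ which is computable in polynomial time. Binary search with an NP oracle finds its maximum. One further query decides whether a candidate with the given link attains the maximum.

\subsection{Encoding the Lexicographic Order}

We reduce from (K). Let $\varphi$ be a formula in the variables $u_1,\dots,u_v$. Adding the all-zero assignment to its satisfying assignments does not change the answer, so we assume that $\varphi$ is satisfiable. The lexicographic order is the order of the numbers $\operatorname{val}(u)=\sum_iu_i2^{-i}\in[0,1)$.

Choose $r=O(v)$ with $r\ge3$ and $\varepsilon_r\le2^{-v-3}$, and put $R=8r^2$ and $B=4r^6$. Introduce spins $\tau_{sa}$ for $2\le s\le R$ and $1\le a\le2B$, and let
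\[
m_s(\tau)=\tfrac12\sum_a\tau_{sa},\qquad \rho(\tau)=\prod_{s=2}^Rs^{m_s(\tau)} .
\]
Each $m_s(\tau)$ ranges over the integers in $[-B,B]$. Call $(u,\tau)$ \emph{accepted} if
\[
\varphi(u)=1\quad\text{and}\quad|\rho(\tau)-1-\operatorname{val}(u)|<2^{-v-1}.
\]
The rational number $\rho(\tau)$ has polynomial bit length, so acceptance is decidable in polynomial time.

Every satisfying assignment $u$ belongs to an accepted pair. Indeed, Lemma~\ref{lem:forms} with $\theta=\log(1+\operatorname{val}(u))$ shows that some $\tau$ satisfies $|\log\rho(\tau)-\theta|\le\varepsilon_r$. For this $\tau$,
\[
|\rho(\tau)-2^\theta|\le2(2^{\varepsilon_r}-1)\le2\varepsilon_r<2^{-v-1}.
\]
Only the existence of $\tau$ is used here.

Different values of $\operatorname{val}$ are at least $2^{-v}$ apart. Thus, if $(u,\tau)$ and $(u',\tau')$ are accepted and $\operatorname{val}(u)<\operatorname{val}(u')$, then $\rho(\tau)<\rho(\tau')$. In every accepted pair with maximal $\rho$, the assignment $u$ is therefore the lexicographically largest satisfying assignment.

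\subsection{Constructing the Instance}

Construct in polynomial time a circuit of NAND gates which tests acceptance. Give each input and each gate a spin, and identify a spin $\sigma_i$ with the bit $(1+\sigma_i)/2$. For a gate with input bits $a,b$ and output bit $o$, use the penalty of Rosenberg \cite{Rosenberg},
\[
ab-2(a+b)(1-o)+3(1-o).
\]
It is a non-negative integer, and it vanishes exactly if $o=1-ab$. Let $\Phi$ be the sum of these penalties and of $1-o_{\mathrm{out}}$, where $o_{\mathrm{out}}$ is the output bit of the circuit. Then $\Phi=0$ if the spins describe an accepting computation, and $\Phi\ge1$ otherwise. As a function of the spins, $4\Phi$ is a multilinear quadratic polynomial with polynomially bounded integer coefficients. Put
\[
g=\sum_{s,a}\tau_{sa}\log s-4BR^2\,\Phi .
\]
The first sum equals $2\log\rho(\tau)$ and has modulus less than $2BR^2$. Hence, every maximiser of $g$ has $\Phi=0$ and maximises $\rho$ among the accepted pairs.

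Drop the constant term of $g$. Since $\log2=1$, all other coefficients are forms of order $R$ and polynomial height. Let $p$ be the number of spins, take the network and the rates of the setting for $N=8p+R+8$, and apply Lemma~\ref{lem:spin} without a Prouhet polynomial. This takes polynomial time.

Every ML estimate is a local maximum. By the first two statements of Lemma~\ref{lem:spin}, it equals $\hat A_\sigma$ for a maximiser $\sigma$ of $g$. Let $i$ be the index of the spin of $u_v$. If the largest satisfying assignment ends in $1$, then all ML estimates contain the link $\{1,i^+\}$. Otherwise, none does. This proves Theorem~\ref{thm:global}. \qed

\subsection{The Corollary}

Apply the first of the two assumed algorithms to the sequence just constructed. The resulting instance has a polynomially bounded integer objective, so binary search finds its optimal value with logarithmically many NP queries. One more query asks whether some solution of this value is mapped, by the second algorithm, to a matrix with the link $\{1,i^+\}$. All ML estimates agree on this link, so the answer decides (K). Hence $\PNP=\PNPlog$. \qed

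\section{Proofs of Theorems \ref{thm:local} and \ref{thm:ascent}}
\label{app:local}

\subsection{Simulating a Weighted Cut}

Consider a graph on $p\le L$ nodes with integer weights $|w_{ij}|\le2^L$. Put $\eta=2^{-L}$, and let $r\ge3$ be the least integer with $(L+2)\varepsilon_r\le\eta/8$. Then $r=O(L)$. Take a Prouhet polynomial of order $r$, and put $R=8r^2$ and $H=4r^6$.

By Lemma~\ref{lem:forms}, we can compute forms $c_{ij}$ within $\varepsilon_r$ of $-\eta w_{ij}/2$. We apply Lemma~\ref{lem:spin} to $g(\sigma)=\sum_{i<j}c_{ij}\sigma_i\sigma_j$ and $\omega^*=\eta/4$. This is allowed for any connected network on $N\ge8L+8r^2+8$ nodes, and the latter bound is $O(L^2)$.

Fix $\sigma$ and $i$. The gain $\Delta=\operatorname{cut}(\sigma^{(i)})-\operatorname{cut}(\sigma)=\sum_{j\neq i}w_{ij}\sigma_i\sigma_j$ is an integer, and $g(\sigma^{(i)})-g(\sigma)=-2\sum_{j\ne i}c_{ij}\sigma_i\sigma_j$. Therefore,
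\begin{equation}\label{eq:gain}
\Big|\,g(\sigma^{(i)})-g(\sigma)-2\omega-\eta\big(\Delta-\tfrac12\big)\Big|\le(2p+4)\varepsilon_r\le\frac\eta4 .
\end{equation}
So $g(\sigma^{(i)})-g(\sigma)>2\omega$ holds exactly if $\Delta>0$. In particular, the threshold $2\omega$ prevents approximation errors from turning ties into improvements. By Lemma~\ref{lem:spin}, the local maxima of $f$ are exactly the candidates $\hat A_\sigma$ of the locally optimal cuts $\sigma$. Furthermore, the improving sequences from $\hat A_\sigma$ to a local maximum correspond one-to-one to the improving sequences from $\sigma$ to a locally optimal cut, with two flips for each spin reversal. By (\ref{eq:gain}), each of these flips gains at least $\eta/8$.

\subsection{Proof of Theorem \ref{thm:local}}

For membership in PLS, take the candidates of positive likelihood as solutions, and the integer from Appendix~\ref{app:global} as objective. The complete graph is an initial solution, because adding links never lowers the probability of an infection and all constant transitions have positive probability.

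For the hardness, let $L$ be the input length of a local maximum cut instance, and run the construction above in the given setting with $N=8L+8r^2+8$. Given the Prouhet polynomial, this takes polynomial time, and a locally optimal cut can be read from any local maximum. The Prouhet polynomial has polynomial size and depends only on $L$. The last claim follows from (SY). \qed

\subsection{Proof of Theorem \ref{thm:ascent}}

Take the graph in (MS) with parameter $m$ and initial cut $\sigma$. Its weights have modulus at most $2^{3m+4}$, so we may put $L=8m+4$. The construction above needs $O(m^2)$ nodes. For large $N$, we may thus choose $m=\lfloor c'\sqrt N\rfloor$ with an absolute constant $c'>0$. A Prouhet polynomial of the required order exists by Lemma~\ref{lem:forms}. Since $H=O(N^3)$, the length of the viral state sequence is polynomial in $N$ and $1/\beta_T$. From $\hat A_0=\hat A_\sigma$, the sequence of improving flips to a local maximum is unique and has length $\Omega(3^m)=2^{\Omega(\sqrt N)}$. \qed

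\end{document}
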